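# Policy Improvement with Stochastic Encoders: The Smallest Consistency Loss and the Optimal Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Many agents control a system from high-dimensional observations by sampling a latent state from an encoder and improving their policy in a learned latent model. The guarantee behind *control-aware representation learning* (CARL) bounds the possible loss from such a step by two decoder errors, a reward error, a distillation error, and a term of order $H^2\sqrt\varepsilon$. Here $H$ is the effective horizon and $\varepsilon$ is the KL consistency error. In this paper, we determine what consistency error really costs when the encoder is stochastic. We first prove a policy improvement theorem that involves only the reward error and one consistency term, which we call the *bridge loss*. We show that this loss is pointwise the smallest for which the theorem holds, among local losses that are at most the KL divergence for deterministic encoders. We then replace $H^2\sqrt\varepsilon$ by $H^{3/2}\sqrt{\min\{\kappa,H\}\,\varepsilon}$, where $\kappa$ measures the correlation between a sampled latent state and its predicted successor. A lower bound matches this rate up to a universal constant. For Lipschitz Gaussian models, $\kappa$ has a bound that does not involve the horizon, so CARL's own consistency loss gives a guarantee that is better by a factor of order $\sqrt H$.

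## 1 Introduction

Planning directly from images is difficult, and a common remedy is to plan in a learned latent space. Methods for *learning controllable embeddings* (LCE), such as E2C (Watter et al., 2015), PCC (Levine et al., 2020) and PC3 (Shu et al., 2020), train a stochastic encoder together with latent dynamics. Cui, Chow and Ghavamzadeh (2020) connected this approach to policy iteration. Their main theorem bounds the true value that can be lost in one latent policy improvement step, and their method CARL uses the bound as a training objective. Its central term measures *consistency*: encoding and then predicting should give the same distribution as moving and then encoding. Exact consistency is the intertwining relation of Rogers and Pitman (1981).

Two properties are desirable in such a guarantee. **First**, it should vanish whenever the model is exactly consistent and has the right rewards. **Second**, it should grow as slowly as possible with the horizon $H$.

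The *marginal* consistency term of CARL, which averages over the sampled latent state before comparing distributions, has the first property. Shu et al. (2020) had already shown that consistency can give performance bounds without a decoder. However, the marginal error enters through total variation, as in the simulation lemma (Kearns and Singh, 2002; Lobel and Parr, 2024), and a KL error $\varepsilon$ costs $H^2\sqrt\varepsilon$. Without an encoder, variance arguments reduce this to $H^{3/2}\sqrt\varepsilon$ (Azar et al., 2013; Wang et al., 2024). With a stochastic encoder, the chain rule gives the same rate for a *per-sample* loss, which compares the prediction from each sampled latent state with the encoded next observation. Losses of this type are used by Ghugare et al. (2023) and Ni et al. (2024). They lack the first property, because they vanish only when the prediction ignores the encoder's noise. The bounds of Gelada et al. (2019), Subramanian et al. (2022) and Delgrange et al. (2026) use deterministic encoders, for which this conflict does not arise.

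In this paper, we obtain both properties, to the full extent that they are compatible. We introduce the bridge loss and prove a policy improvement theorem for it (Theorem 1). The theorem implies the marginal and per-sample bounds above. It also gives what is, to our knowledge, the first $H^{3/2}$ bound in terms of the marginal loss for stochastic encoders (Corollary 3 and Proposition 4). We then prove that the resulting rate is minimax optimal (Theorem 6) and that the bridge loss cannot be lowered anywhere (Theorem 7).

Several of our tools are classical. The bridge loss is a bounded-range version of the functional of Donsker and Varadhan (1975), and of the dual of the Schrödinger bridge problem (Léonard, 2014). Our evaluation lemma is in the spirit of transportation-information inequalities (Guillin et al., 2009). Its proof uses the discounted risk-sensitive recursion of Hansen and Sargent (1995), which also appears in value-guided CARL. The comparison with the marginal loss is a bounded-range analogue of reverse hypercontractivity (Borell, 1982). Altschuler and Chewi (2024) likewise use the regularity of a kernel to accumulate local errors in KL, for sampling algorithms.

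## 2 Problem Formulation

The environment is an MDP $\langle\mathcal X,\mathcal A,r,P,\gamma\rangle$. The representation consists of an encoder $E:\mathcal X\to\mathbb P(\mathcal Z)$ and a latent MDP $\langle\mathcal Z,\mathcal A,\bar r,F,\gamma\rangle$. All spaces are standard Borel, both rewards take values in $[0,R]$, $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. For a distribution $b$, a kernel $K$ and a bounded function $f$, we write $b(f)=\int f\,db$, $Kf(z)=\int f\,dK(\cdot|z)$ and $bK=\int K(\cdot|z)\,db(z)$.

A policy $\mu$ in $\mathcal X$ has reward $r_\mu$, dynamics $P_\mu$ and value function $U_\mu$. A policy $\pi$ in $\mathcal Z$ has $\bar r_\pi$, $F_\pi$ and $V_\pi$. Latent objects are carried to $\mathcal X$ by
$$(\pi\circ E)(\cdot|x)=\int \pi(\cdot|z)\,dE(z|x),\qquad (V\circ E)(x)=\int V(z)\,dE(z|x).$$
A *latent policy iteration step* replaces $\mu=\pi\circ E$ by $\mu_+=\pi_+\circ E$, where $\pi_+$ is greedy with respect to $V_\pi$. In particular, $V_{\pi_+}\ge V_\pi$.

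Fix any pair $(\mu,\pi)$ and a starting observation $x$. We write $\mathbb E_d$ for the expectation over $y$ drawn from the occupancy measure $d=(1-\gamma)\sum_{t\ge0}\gamma^tP_\mu^t(\cdot|x)$. The encodings of the current and next observations are
$$b_y=E(\cdot|y),\qquad c_y=\int E(\cdot|y')\,dP_\mu(y'|y).$$
We define $c_{y,a}$ in the same way from $P(\cdot|y,a)$. The reward, marginal and per-sample losses are
$$L_{\rm r}(y)=|r_\mu(y)-b_y(\bar r_\pi)|,\qquad L_{\rm m}(y)=D_{\rm KL}(c_y\,\|\,b_yF_\pi),$$
$$L_{\rm s}(y)=\mathbb E_{z\sim b_y,\,a\sim\pi(\cdot|z)}\,D_{\rm KL}\big(c_{y,a}\,\|\,F(\cdot|z,a)\big).$$

Theorem 1 of Cui et al. (2020) bounds $U_\mu(x)-U_{\mu_+}(x)$ by a distillation term plus, for each of the two policies,
$$\gamma H\Big(2L_{\rm r}+\gamma RH\sqrt{L_{\rm m}/2}+\text{reconstruction and prediction terms}\Big).\tag{1}$$
The preprint evaluates (1) at $x$ only. Section 5 shows that this needs a repair: the losses must be taken along the trajectory, and the leading $\gamma H$ must be $H$. We compare with the repaired form, averaged under $d$. We claim no credit for the repair, which we recall the conference version also making.

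Finally, let $\kappa(b,K)$ be the smallest $\kappa\in[1,\infty]$ such that
$$\operatorname{Var}_{bK}(f)\le\kappa\int\operatorname{Var}_{K(\cdot|z)}(f)\,db(z)\quad\text{for all bounded }f,\tag{2}$$
with $\kappa=\infty$ if no finite value works. Set $\kappa(y)=\kappa(b_y,F_\pi)$. By the law of total variance, $\kappa(y)=1/(1-\rho^2)$, where $\rho$ is the maximal correlation (Rényi, 1959) between $z\sim E(\cdot|y)$ and $z'\sim F_\pi(\cdot|z)$. A deterministic encoder has $\kappa=1$. This quantity concerns one step from one observation, and a bound on it does not require either chain to mix.

## 3 A Control Perspective on Consistency

For $\tau>0$, we define the *bridge loss* by
$$B_\tau(b,K,c)=\sup_{f:\mathcal Z\to[0,\tau]}\Big\{c(f)-b\big(\log Ke^f\big)\Big\},\qquad L_\tau(y)=B_\tau(b_y,F_\pi,c_y).\tag{3}$$
For comparison, the marginal loss is $\sup_f\{c(f)-\log b(Ke^f)\}$ over all bounded $f$. In (3), the average over the encoder has moved outside the logarithm, and the range of $f$ is restricted. The following theorem is proved in Appendix A.

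**Theorem 1.** *Let $\mu,\mu_+$ be any policies in $\mathcal X$ and $\pi,\pi_+$ any policies in $\mathcal Z$. For all $x\in\mathcal X$ and $\tau>0$,*
$$U_{\mu_+}(x)\ \ge\ U_\mu(x)+\big((V_{\pi_+}-V_\pi)\circ E\big)(x)-\Delta_\tau(\mu,\pi,x)-\Delta_\tau(\mu_+,\pi_+,x),\tag{4}$$
*where the error term of a pair is*
$$\Delta_\tau(\mu,\pi,x)=H\,\mathbb E_d[L_{\rm r}]+\frac{\gamma RH}{\tau}\Big(\psi(\tau)+H\,\mathbb E_d[L_\tau]\Big),$$
$$\psi(\tau)=\max_{0\le v\le1}\big\{\log\big(1+(e^\tau-1)v\big)-\tau v\big\}\le\frac{\tau^2}{8}.$$
*Each error term in (4) may also be replaced by its own infimum $\Delta=\inf_{\tau>0}\Delta_\tau$.*

A step therefore improves the true value whenever its latent gain exceeds the two errors. No decoder is involved. To compare (4) with earlier bounds, we estimate the bridge loss in three ways (proof in Appendix B). We use the convention $\infty\cdot0=0$.

**Lemma 2.** *For every $(b,K,c)$ and $\tau>0$:*

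*(a) $0\le B_\tau(b,K,c)\le\tau D_{\rm TV}(c,bK)$.*

*(b) $B_\tau(b,K,c)\le\mathbb E_{z\sim b}D_{\rm KL}\big(G(\cdot|z)\,\|\,K(\cdot|z)\big)$ for every kernel $G$ with $bG=c$.*

*(c) $B_\tau(b,K,c)\le(1+\tau)\,\kappa(b,K)\,D_{\rm KL}(c\,\|\,bK)$.*

The infimum over $G$ in (b) is the Schrödinger bridge cost from $b$ to $c$, which explains our name for the loss. Optimizing over $\tau$ gives explicit bounds.

**Corollary 3.** *The error term of Theorem 1 satisfies*
$$\Delta(\mu,\pi,x)\le H\,\mathbb E_d[L_{\rm r}]+\gamma RH\min\{\mathrm{(I)},\mathrm{(II)},\mathrm{(III)}\},$$
*where*
$$\begin{aligned}
\mathrm{(I)}&=H\,\mathbb E_d\big[D_{\rm TV}(c_y,b_yF_\pi)\big]\le H\,\mathbb E_d\big[\sqrt{L_{\rm m}/2}\big],\\
\mathrm{(II)}&=\sqrt{H\,\mathbb E_d[L_{\rm s}]/2}\qquad(\text{available when }\mu=\pi\circ E),\\
\mathrm{(III)}&=\sqrt{H\,\mathbb E_d[\kappa L_{\rm m}]/2}+H\,\mathbb E_d[\kappa L_{\rm m}].
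\end{aligned}$$

Term **(I)** gives the repaired CARL bound, with both decoder terms removed and the reward coefficient halved. Term **(II)** is the chain-rule bound for the per-sample loss. Both can also be obtained by standard arguments. Term **(III)** is new. It uses CARL's marginal loss, so it vanishes for a consistent model, but it replaces $H^2$ by $H^{3/2}\sqrt\kappa$.

**The size of the improvement.** Take the Gaussian system of Appendix D.1 with $\kappa=2$ and drift $u=1/H$. At each step $t<n$ of that system, where $n$ is of order $H$, we have $L_{\rm m}=u^2/4$, the total variation in (I) is of order $u$, and $L_{\rm s}\ge1-\frac12\log2$. Thus (I) and (II) give nothing better than the trivial order $RH$. Term (III) gives $\Delta\le R\sqrt H$.

## 4 Different Instances of the Bound

The proofs for this section are in Appendix C.

### 4.1 Gaussian Models

Call a family of diagonal Gaussians indexed by $z$ *$(l,\sigma)$-regular* if all its standard deviations are at least $\sigma>0$ and the vector of means and standard deviations is $l$-Lipschitz in $z$.

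**Proposition 4.** *Let $\mathcal Z=\mathbb R^{n_z}$ and let $E(\cdot|y)$ be Gaussian with covariance at most $\sigma_E^2I$. Suppose that $F(\cdot|z,a)$ is $(l_F,\sigma_F)$-regular for every $a$. Suppose that $\pi(\cdot|z)$ is $(l_\pi,\sigma_\pi)$-regular, possibly followed by a fixed map such as $\tanh$. Then*
$$\kappa(y)\le1+2\sigma_E^2\left(\frac{l_F^2}{\sigma_F^2}+\frac{l_\pi^2}{\sigma_\pi^2}\right).$$
*If instead $\pi$ is deterministic and $F_\pi$ is $(l_F,\sigma_F)$-regular, the bound holds without the second fraction.*

This covers the Gaussian encoder, Gaussian dynamics and soft actor-critic policy of CARL, once their standard deviations are clipped. For such models, a marginal error $\mathbb E_d[L_{\rm m}]\le\varepsilon$ costs $O(RH^{3/2}\sqrt\varepsilon)$. Nothing is assumed about the true dynamics $P$, and the latent dynamics need not be contracting.

### 4.2 Offline Learning

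An offline method learns the representation before the policies are known, so its losses should be defined for each action:
$$L_{\rm r}(y,a)=|r(y,a)-b_y(\bar r(\cdot,a))|,\qquad L_\tau(y,a)=B_\tau\big(b_y,F(\cdot|\cdot,a),c_{y,a}\big).$$
With a stochastic encoder, we must also account for the dependence of the action on the encoder's noise. Let
$$A_{\rm TV}(y)=\mathbb E_{z\sim b_y}D_{\rm TV}\big(\mu(\cdot|y),\pi(\cdot|z)\big),\qquad A_{\rm KL}(y)=\mathbb E_{z\sim b_y}D_{\rm KL}\big(\mu(\cdot|y)\,\|\,\pi(\cdot|z)\big).$$

**Corollary 5.** *Theorem 1 remains valid when its losses are replaced by the right-hand sides of*
$$L_{\rm r}(y)\le\mathbb E_{a\sim\mu(\cdot|y)}L_{\rm r}(y,a)+RA_{\rm TV}(y),$$
$$L_\tau(y)\le\mathbb E_{a\sim\mu(\cdot|y)}L_\tau(y,a)+\min\{\tau A_{\rm TV}(y),A_{\rm KL}(y)\}.$$

Some additional term is necessary, although the offline corollary of Cui et al. (2020) has none. Take one observation and $\mathcal Z=\{0,1\}$, with $E$ and $F$ uniform. Action $0$ pays $3R/4$ in both spaces. Action $1$ pays $R/2$ in the environment and $Rz$ in the model. All losses for individual actions vanish. Starting from $\pi\equiv0$, the greedy policy plays $a=z$, and the true value drops by $RH/8$.

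### 4.3 Online Learning

When the encoder changes between iterations, $\pi$ is obtained by distillation and $\pi\circ E$ only approximates $\mu$. Theorem 1 needs no extra term for this. It allows any pair $(\mu,\pi)$ and measures the losses on the transitions of $\mu$ itself. To keep distillation separate, as CARL does, one can apply the theorem to $\pi\circ E$ and add the standard estimate
$$|U_\mu(x)-U_{\pi\circ E}(x)|\le RH\sqrt{\tfrac H2\,\mathbb E_d\,D_{\rm KL}\big((\pi\circ E)(\cdot|y)\,\|\,\mu(\cdot|y)\big)},\tag{5}$$
where $d$ is the occupancy measure of $\pi\circ E$.

## 5 Optimality Results

**A perfect decoder does not remove the factor $H^2$.** Let the first action $a\in\{\pm1\}$ send $x_0$ along a deterministic path $x_t=(a,t)$, $t\ge1$. Encode $x_t$ as $(x_t,s)$, where $s$ is a bit with mean $p_t=\frac12+a\eta\min\{t,N\}$ and $0<\eta N<\frac12$. The model moves the first coordinate exactly and keeps $s$ fixed, so $\kappa=\infty$. Set $\bar r=Rs$ and $r(x_t)=Rp_t$. The decoder that reads the first coordinate has zero reconstruction and prediction errors, and $L_{\rm r}=0$.

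All latent policies have the same value, so passing from $\pi\equiv+1$ to $\pi_+\equiv-1$ is a greedy step. It loses
$$2R\eta\sum_{t\ge0}\gamma^t\min\{t,N\}=2\gamma RH^2(1-\gamma^N)\,\eta,$$
which is exactly the bound given by (I). As $\eta\to0$, we have $L_{\rm m}\le(2+o(1))\eta^2$ everywhere. For large $N$, this shows that the leading $\gamma$ in (1) cannot be kept. If the drift of $p_t$ is postponed by one step, every loss vanishes at $x_0$ while the value still drops. Hence losses at the starting observation alone are not enough.

**The optimal rate for the marginal loss.** Let $\mathcal D(\gamma,\kappa,\varepsilon)$ be the supremum of $U_\mu(x)-U_{\mu_+}(x)$ over all environments, representations and latent policy iteration steps in which both policies satisfy $L_{\rm r}=0$, $\sup_y\kappa(y)\le\kappa$ and $\mathbb E_d[L_{\rm m}]\le\varepsilon$. The next two theorems are proved in Appendix D.

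**Theorem 6.** *For all $\gamma\in[\frac12,1)$, $\kappa\in[1,\infty]$ and $\varepsilon>0$,*
$$\frac1{10}\ \le\ \frac{\mathcal D(\gamma,\kappa,\varepsilon)}{R\,\min\big\{H,\ H^{3/2}\sqrt{\min\{\kappa,H\}\,\varepsilon}\big\}}\ \le\ 3.$$

Thus, for small $\varepsilon$, the rate $H^2\sqrt\varepsilon$ is of the right order only when $\kappa$ is at least of order $H$. The lower bound uses a one-dimensional Gaussian encoder and a Gaussian random walk, so the dependence on $\kappa$ is already present in such models.

**The smallest consistency loss.** A *local loss* assigns a number $\ell(b,K,c)\in[0,\infty]$ to each distribution $b$ on a finite set $\mathcal Z_0$, kernel $K$ from $\mathcal Z_0$ to a finite set $\mathcal Z_1$, and distribution $c$ on $\mathcal Z_1$. It does not depend on $\gamma$, on the names of the elements of either set, or on states that carry no mass. We call it *normalized* if
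$$\ell(\delta_z,K,c)\le D_{\rm KL}\big(c\,\|\,K(\cdot|z)\big).$$
This condition fixes the scale for deterministic encoders and imposes nothing on stochastic ones. By Lemma 2(b) with $G\equiv c$, the loss $B_\tau$ is a normalized local loss.

**Theorem 7.** *Fix $\tau>0$ and let $\ell$ be a normalized local loss. Suppose that (4), with $\ell$ in place of $B_\tau$, holds for every $\gamma$ and every latent policy iteration step on finite spaces. Then $\ell(b,K,c)\ge B_\tau(b,K,c)$ for every finite triple $(b,K,c)$.*

In particular, lowering the bridge loss at even one configuration of encoder, model and environment makes Theorem 1 false. Theorem 7 concerns (4) with its exact constants, while Theorem 6 rules out a better order of magnitude in terms of $H$, $\kappa$ and $\varepsilon$.

## 6 Conclusions

In this paper, we identified the smallest normalized consistency loss that supports the policy improvement bound (4). The bound needs no decoder and contains both the marginal and per-sample guarantees. It lowers the cost of CARL's consistency error from $H^2\sqrt\varepsilon$ to the minimax rate $H^{3/2}\sqrt{\min\{\kappa,H\}\varepsilon}$.

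Like the repaired CARL theorem, our result uses population losses, including those under the new policy. Future directions include **1)** estimating the bridge loss from samples, **2)** combining it with trust regions, as in Delgrange et al. (2026), so that data from the old policy suffice, and **3)** testing it as a training objective, which we have not done.

## References

- J. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv preprint, 2024.
- M. G. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- B. Cui, Y. Chow, and M. Ghavamzadeh. Control-aware representations for model-based reinforcement learning. arXiv:2006.13408, 2020. Conference version: ICLR 2021.
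- F. Delgrange, R. Avalos, and W. Röpke. Deep SPI: Safe policy improvement via world models. ICLR, 2026.
- M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.
- C. Gelada, S. Kumar, J. Buckman, O. Nachum, and M. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. ICML, 2019.
- R. Ghugare, H. Bharadhwaj, B. Eysenbach, S. Levine, and R. Salakhutdinov. Simplifying model-based RL: Learning representations, latent-space models, and policies with one objective. ICLR, 2023.
- A. Guillin, C. Léonard, L. Wu, and N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 2009.
- L. P. Hansen and T. Sargent. Discounted linear exponential quadratic Gaussian control. *IEEE Trans. Automat. Control*, 1995.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
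- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- N. Levine, Y. Chow, R. Shu, A. Li, M. Ghavamzadeh, and H. Bui. Prediction, consistency, curvature: Representation learning for locally-linear control. ICLR, 2020.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. RLC, 2024.
- T. Ni, B. Eysenbach, E. Seyedsalehi, M. Ma, C. Gehring, A. Mahajan, and P.-L. Bacon. Bridging state and history representations: Understanding self-predictive RL. ICLR, 2024.
- A. Rényi. On measures of dependence. *Acta Math. Acad. Sci. Hungar.*, 1959.
- L. C. G. Rogers and J. Pitman. Markov functions. *Ann. Probab.*, 1981.
- R. Shu, T. Nguyen, Y. Chow, T. Pham, K. Than, M. Ghavamzadeh, S. Ermon, and H. Bui. Predictive coding for locally-linear control. ICML, 2020.
- J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 2022.
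- Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- M. Watter, J. Springenberg, J. Boedecker, and M. Riedmiller. Embed to control: A locally linear latent dynamics model for control from raw images. NeurIPS, 2015.
- M. Wilde, M. Berta, C. Hirche, and E. Kaur. Amortized channel divergence for asymptotic quantum channel discrimination. *Lett. Math. Phys.*, 2020.

## A Latent Policy Evaluation and Improvement

Besides the chain rule and joint convexity of KL, the appendices use four standard facts (see Boucheron et al., 2013).

- *Hoeffding's lemma* for a Bernoulli variable: $\psi(\tau)\le\tau^2/8$.
- *Pinsker's inequality:* $D_{\rm TV}\le\sqrt{D_{\rm KL}/2}$, where $D_{\rm TV}(p,q)=\sup_S|p(S)-q(S)|$.
- *The variational inequality:* $p(f)-\log q(e^f)\le D_{\rm KL}(p\|q)$ for bounded $f$.
- *The Gaussian Poincaré inequality:* $\operatorname{Var}_b(k)\le\sigma^2b(|\nabla k|^2)$ when $k$ is Lipschitz and $b$ is Gaussian with covariance at most $\sigma^2I$. For degenerate $b$, the gradient is taken along its support.

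The conditions and suprema over $f$ in (2) and (3) can be restricted to a countable family of simple functions. Hence $\kappa(y)$ and $L_\tau(y)$ are measurable.

**Lemma 8.** *For every $\mu$, $\pi$, $x$ and $\tau>0$, we have $|U_\mu(x)-(V_\pi\circ E)(x)|\le\Delta_\tau(\mu,\pi,x)$.*

*Proof.* Put $K=F_\pi$, $s=\bar r_\pi/R$, $v=V_\pi/(RH)$ and $\alpha=e^\tau-1$. Then $s$ and $v$ take values in $[0,1]$, and $v=(1-\gamma)s+\gamma Kv$. Define
$$\mathcal Tg=(1-\gamma)\tau s+\gamma\log Ke^g.$$
This operator maps the measurable functions $\mathcal Z\to[0,\tau]$ into themselves and is a $\gamma$-contraction in the supremum norm.

We first compare its fixed point with $v$. The set of such functions that satisfy $e^g\le1+\alpha v$ is closed and contains $0$. It is also invariant under $\mathcal T$. Indeed, the weighted AM–GM inequality and $e^{\tau s}\le1+\alpha s$ give
$$e^{\mathcal Tg}\le(1-\gamma)e^{\tau s}+\gamma Ke^g\le(1-\gamma)(1+\alpha s)+\gamma(1+\alpha Kv)=1+\alpha v.$$
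The fixed point $g$ therefore lies in this set. By the definition of $\psi$,
$$g\le(1-\gamma)\tau s+\gamma\log(1+\alpha Kv)\le(1-\gamma)\tau s+\gamma\tau Kv+\gamma\psi(\tau)=\tau v+\gamma\psi(\tau).\tag{6}$$

Next we follow $g$ along the true trajectory. Let $W(y)=b_y(g)$, so that $P_\mu W(y)=c_y(g)$. Since $g$ is admissible in (3) and $g=\mathcal Tg$,
$$\gamma P_\mu W(y)\le\gamma\, b_y(\log Ke^g)+\gamma L_\tau(y)=W(y)-(1-\gamma)\tau\, b_y(s)+\gamma L_\tau(y).$$
Integrate against $\gamma^tP_\mu^t(\cdot|x)$ and sum over $t$. The terms in the bounded function $W$ telescope, which leaves
$$\tau\,\mathbb E_d[b_y(s)]\le W(x)+\gamma H\,\mathbb E_d[L_\tau].$$
Bound $W(x)$ by (6) and multiply by $RH/\tau$:
$$H\,\mathbb E_d[b_y(\bar r_\pi)]\le(V_\pi\circ E)(x)+\frac{\gamma RH}\tau\big(\psi(\tau)+H\,\mathbb E_d[L_\tau]\big).$$
Since $U_\mu(x)=H\,\mathbb E_d[r_\mu]$, the left-hand side is at least $U_\mu(x)-H\,\mathbb E_d[L_{\rm r}]$. This proves one direction.

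For the other, replace $r$ and $\bar r$ by $R-r$ and $R-\bar r$. This reverses the sign of $U_\mu-V_\pi\circ E$ and changes neither loss. ∎

*Proof of Theorem 1.* Lemma 8 gives
$$U_{\mu_+}(x)\ge(V_{\pi_+}\circ E)(x)-\Delta_{\tau'}(\mu_+,\pi_+,x),\qquad U_\mu(x)\le(V_\pi\circ E)(x)+\Delta_\tau(\mu,\pi,x)$$
for arbitrary $\tau,\tau'>0$. Subtract the second inequality from the first. ∎

## B Bounds on the Bridge Loss

*Proof of Lemma 2.* Throughout, $f$ takes values in $[0,\tau]$.

(a) The choice $f=0$ shows that $B_\tau\ge0$. Jensen's inequality gives $\log Ke^f\ge Kf$. The objective in (3) is therefore at most $c(f)-(bK)(f)\le\tau D_{\rm TV}(c,bK)$.

(b) If $bG=c$, the objective equals $b(Gf-\log Ke^f)$. Apply the variational inequality at each $z$.

(c) Write $\kappa=\kappa(b,K)$ and $m=bK$. If $\kappa=\infty$, the claim is trivial unless $c=m$, in which case it follows from (a). Assume $\kappa<\infty$.

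For a distribution $p$ and $u\ge0$, let $p_u$ be the distribution proportional to $e^{uf}p$. Taylor's formula gives, for $\theta>0$,
$$\log p(e^{\theta f})-\theta p(f)=\int_0^\theta(\theta-u)\operatorname{Var}_{p_u}(f)\,du.\tag{7}$$
The density $dp_u/dp$ lies in $[e^{-u\tau},e^{u\tau}]$. Since $\operatorname{Var}_p(f)=\min_{\lambda\in\mathbb R}p((f-\lambda)^2)$, it follows that
$$e^{-u\tau}\operatorname{Var}_p(f)\le\operatorname{Var}_{p_u}(f)\le e^{u\tau}\operatorname{Var}_p(f).\tag{8}$$
We also need the scalar inequalities
$$\frac{e^{-\tau}-1+\tau}{\tau^2}\ge\frac1{2+\tau},\qquad\frac{e^w-1-w}{w^2}\le\frac1{2-w}\quad(0<w<2).\tag{9}$$
The first is equivalent to $(2+\tau)e^{-\tau}+\tau-2\ge0$. This function vanishes at $0$ and has derivative $1-(1+\tau)e^{-\tau}\ge0$. The second follows by comparing power series, since $(j+2)!\ge2^{j+1}$.

Let $S=\int\operatorname{Var}_{K(\cdot|z)}(f)\,db(z)$. Apply (7)–(9) with $p=K(\cdot|z)$ and $\theta=1$, and integrate over $z$:
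$$b(\log Ke^f)-m(f)\ge\frac S{2+\tau}.$$
Now apply them with $p=m$ and $\theta=1/(\kappa(1+\tau))$, for which $\theta\tau<1$:
$$\frac1\theta\log m(e^{\theta f})-m(f)\le\frac{\theta\operatorname{Var}_m(f)}{2-\theta\tau}=\frac{\operatorname{Var}_m(f)}{2\kappa(1+\tau)-\tau}\le\frac{\operatorname{Var}_m(f)}{\kappa(2+\tau)}\le\frac S{2+\tau}.$$
The last two steps use $\kappa\ge1$ and (2). Hence $b(\log Ke^f)\ge\theta^{-1}\log m(e^{\theta f})$, and
$$c(f)-b(\log Ke^f)\le\frac1\theta\Big(c(\theta f)-\log m(e^{\theta f})\Big)\le\frac1\theta D_{\rm KL}(c\|m).$$
Taking the supremum over $f$ proves (c). ∎

*Proof of Corollary 3.* We bound $\tau/8+H\,\mathbb E_d[L_\tau]/\tau$ and use $\inf_{\tau>0}(\tau/8+\lambda/\tau)=\sqrt{\lambda/2}$.

For (I), apply Lemma 2(a), let $\tau\to0$, and use Pinsker's inequality.

For (II), take $G(\cdot|z)=\int c_{y,a}\,d\pi(a|z)$. If $\mu=\pi\circ E$, then $b_yG=c_y$. Lemma 2(b) and joint convexity of KL give $L_\tau\le L_{\rm s}$.

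For (III), put $\lambda=H\,\mathbb E_d[\kappa L_{\rm m}]$. By Lemma 2(c), the expression is at most $\tau/8+\lambda/\tau+\lambda$. ∎

## C Gaussian, Offline and Online Instances

Let $h(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$ be the Hellinger distance, so that $h^2=2-2\int\sqrt{pq}$.

**Lemma 9.** *If $b$ is Gaussian with covariance at most $\sigma_E^2I$, and $h(K(\cdot|z),K(\cdot|\tilde z))\le\frac\Lambda2|z-\tilde z|$ for all $z,\tilde z$, then $\kappa(b,K)\le1+\sigma_E^2\Lambda^2$.*

*Proof.* Let $f$ be bounded and $k=Kf$. Put $p=K(\cdot|z)$, $\tilde p=K(\cdot|\tilde z)$ and $f_0=f-k(z)$. Since $\tilde p-p=2\sqrt p(\sqrt{\tilde p}-\sqrt p)+(\sqrt{\tilde p}-\sqrt p)^2$, Cauchy–Schwarz gives
$$|k(\tilde z)-k(z)|=\Big|\int f_0\,(\tilde p-p)\Big|\le2h(p,\tilde p)\sqrt{\operatorname{Var}_p(f)}+2\|f\|_\infty h^2(p,\tilde p).$$
As $h\le\sqrt2$, the function $k$ is Lipschitz. Letting $\tilde z\to z$ shows that $|\nabla k(z)|^2\le\Lambda^2\operatorname{Var}_{K(\cdot|z)}(f)$ wherever the gradient exists. With $S$ as in Appendix B, the Poincaré inequality gives $\operatorname{Var}_b(k)\le\sigma_E^2\Lambda^2S$. Finally, $\operatorname{Var}_{bK}(f)=S+\operatorname{Var}_b(k)$. ∎

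*Proof of Proposition 4.* Along a smooth path of diagonal Gaussians, the squared $L^2$ speed of the square root of the density is one quarter of the Fisher information, namely $\sum_i(\dot m_i^2+2\dot\sigma_i^2)/(4\sigma_i^2)$. Integrating the speed along a straight segment gives
$$h^2\le\frac{|m-\tilde m|^2+2|\sigma-\tilde\sigma|^2}{4\sigma_{\min}^2}\tag{10}$$
for two such Gaussians with all standard deviations at least $\sigma_{\min}$. An $(l,\sigma)$-regular family thus satisfies the condition of Lemma 9 with $\Lambda^2=2l^2/\sigma^2$. This settles the deterministic case.

For a stochastic policy, consider the joint laws of $(a,z')$ started from $z$ and from $\tilde z$. Their affinity $\int\sqrt{pq}$ is at least the affinity of the two action laws times the infimum over $a$ of the affinities of the two transition laws. Applying a map or taking a marginal does not increase $h$. Using $1-\xi\zeta\le(1-\xi)+(1-\zeta)$ on $[0,1]^2$, we get
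$$h^2\big(F_\pi(\cdot|z),F_\pi(\cdot|\tilde z)\big)\le h^2\big(\pi(\cdot|z),\pi(\cdot|\tilde z)\big)+\sup_ah^2\big(F(\cdot|z,a),F(\cdot|\tilde z,a)\big).$$
Lemma 9 applies with $\Lambda^2=2l_\pi^2/\sigma_\pi^2+2l_F^2/\sigma_F^2$. ∎

*Proof of Corollary 5.* For the reward, insert $\mathbb E_{a\sim\mu(\cdot|y)}b_y(\bar r(\cdot,a))$ between $r_\mu(y)$ and $b_y(\bar r_\pi)$. It differs from the latter by at most $RA_{\rm TV}(y)$.

For the bridge loss, fix $f:\mathcal Z\to[0,\tau]$ and put $\varphi(z,a)=\log\int e^f\,dF(\cdot|z,a)\in[0,\tau]$. Then
$$\log F_\pi e^f(z)=\log\mathbb E_{a\sim\pi(\cdot|z)}e^{\varphi(z,a)}\ge\mathbb E_{a\sim\mu(\cdot|y)}\varphi(z,a)-\delta(z).$$
By the variational inequality, this holds with $\delta(z)=D_{\rm KL}(\mu(\cdot|y)\|\pi(\cdot|z))$. By Jensen's inequality, it also holds with $\delta(z)=\tau D_{\rm TV}(\mu(\cdot|y),\pi(\cdot|z))$. Integrate over $z\sim b_y$ and subtract from $c_y(f)=\mathbb E_{a\sim\mu(\cdot|y)}c_{y,a}(f)$. For each $a$, we have $c_{y,a}(f)-b_y(\varphi(\cdot,a))\le L_\tau(y,a)$, which gives the claim. ∎

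*Proof of (5).* Let $T$ be independent of the trajectory, with $\Pr(T\ge t)=\gamma^t$. The value of any policy is $H\,\mathbb E[r(x_T,a_T)]$. By the chain rule, the KL divergence between the laws of $(T,x_0,a_0,\dots,x_T,a_T)$ under $\pi\circ E$ and under $\mu$ is $H\,\mathbb E_dD_{\rm KL}((\pi\circ E)(\cdot|y)\|\mu(\cdot|y))$. Apply Pinsker's inequality. ∎

## D Lower Bounds

### D.1 Proof of Theorem 6

Put $\omega=\sqrt{H\min\{\kappa,H\}\varepsilon}$. The denominator in the theorem is $RH\min\{1,\omega\}$.

*Upper bound.* We always have $\mathcal D\le RH$, which suffices when $\omega\ge\frac12$. Suppose $\omega<\frac12$, and recall that the latent gain in (4) is nonnegative. If $\kappa\ge H$, term (I) gives $\mathcal D\le\sqrt2RH\omega$. If $\kappa<H$, term (III) gives $\mathcal D\le RH(\sqrt2\,\omega+2\omega^2)\le3RH\omega$.

*Lower bound.* Since $\mathcal D$ is nondecreasing in $\kappa$, we may assume $\kappa\le H$. Let $n=\lfloor H\rfloor-1$. As $H\ge2$, we have $n\ge H/3$ and $\gamma^{n+1}\ge(1-1/H)^H\ge\frac14$. Let $\Phi$ be the standard normal distribution function, and let $u>0$.

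Take $\mathcal A=\{\pm1\}$ and $\mathcal X=\mathcal Z=(\{0,\dots,n\}\times\mathbb R)\cup\{\mathrm{win},\mathrm{lose}\}$. The states win and lose are absorbing in both systems and are encoded as themselves. Both rewards equal $R$ at win and $0$ elsewhere. The remaining ingredients are as follows.

- The observation $(t,\xi)$ is encoded as $(t,\zeta)$ with $\zeta\sim N(\xi,\kappa-1)$.
- For $t<n$, the environment moves to $(t+1,\xi')$ with $\xi'\sim N(\xi+au,1)$. The model moves to $(t+1,\zeta')$ with $\zeta'\sim N(\zeta,1)$.
- For $t=n$, the environment moves to win with probability $\Phi(\xi/\sqrt\kappa)$, and the model does so with probability $\Phi(\zeta)$. Otherwise they move to lose.

Start at $x=(0,0)$. The model ignores actions, so passing from $\pi\equiv+1$ to $\pi_+\equiv-1$ is a greedy step. The tie is inessential. Multiplying both rewards by $1-\delta$ and adding $\delta R$ for action $-1$ makes the greedy policy unique, and changes each value by at most $\delta RH$.

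We check the constraints. Clearly $L_{\rm r}=0$. For $t<n$, inequality (10) shows that Lemma 9 applies with $\Lambda=1$ and $\sigma_E^2=\kappa-1$, so $\kappa(y)\le\kappa$. The same holds at $t=n$, since the model's outcome is the sign of an $N(\zeta,1)$ variable. At the absorbing states, $\kappa(y)=1$.

For $t<n$,
$$L_{\rm m}=D_{\rm KL}\big(N(\xi\pm u,\kappa)\,\|\,N(\xi,\kappa)\big)=\frac{u^2}{2\kappa}.$$
At $t=n$ the loss is zero because $\mathbb E\,\Phi(\zeta)=\Phi(\xi/\sqrt\kappa)$, and it is zero at the absorbing states. Hence $\mathbb E_d[L_{\rm m}]\le nu^2/(2\kappa H)$, and we choose $u^2=2\kappa H\varepsilon/n$.

Under the constant action $a$, the position at time $n$ has law $N(anu,n)$. The winning probability is therefore $\Phi(anu/\sqrt{n+\kappa})$. Moreover,
$$\frac{n^2u^2}{n+\kappa}=2H\varepsilon\,\frac{n\kappa}{n+\kappa}\ge H\varepsilon\min\{n,\kappa\}\ge\frac{\omega^2}3.$$
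The function $2\Phi-1$ is increasing and concave on $[0,\infty)$, vanishes at $0$, and exceeds $0.4$ at $1/\sqrt3$. Consequently,
$$U_\mu(x)-U_{\mu_+}(x)\ge\gamma^{n+1}RH\big(2\Phi(\omega/\sqrt3)-1\big)\ge\frac{RH}{10}\min\{1,\omega\}.\qquad∎$$

### D.2 Proof of Theorem 7

We insert the given triple into a short chain in which every other observation is encoded deterministically. The model enters the triple with a tilted distribution, at a known KL cost. This idea of paying for a mismatch at the input also underlies amortized channel divergences (Wilde et al., 2020).

Fix $(b,K,c)$ on disjoint finite sets $\mathcal Z_0,\mathcal Z_1$, with $b$ of full support, and fix $f:\mathcal Z_1\to[0,\tau]$. Put
$$\alpha=e^\tau-1,\qquad\varphi=\log Ke^f,\qquad C=1/b(e^{-\varphi})\in[1,e^\tau],\qquad q=Ce^{-\varphi}b.$$
Then $q$ is a distribution with $q(Ke^f)=C$ and $D_{\rm KL}(b\|q)=b(\varphi)-\log C$. It suffices to show that $\ell(b,K,c)\ge c(f)-b(\varphi)$.

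The maximum defining $\psi(\tau)$ is attained at $v=1/\tau-1/\alpha$. We have $v>0$ because $\alpha>\tau$, and $v<\frac12$ because $\coth(\tau/2)>2/\tau$. For a small enough $w>0$, we can thus choose $w_0,w_1>0$ with
$$w+w_0+w_1=1,\qquad w\,\frac{C-1}\alpha+w_1=v.$$
Set $M=wC+w_1e^\tau+w_0=1+\alpha v$, so that $\log M=\tau v+\psi(\tau)$.

*The chain.* The observations are a root, an observation $x_*$, the elements of $\mathcal Z_1$, and two absorbing states $\mathsf 0$ and $\mathsf 1$. The observation $x_*$ is encoded by $b$, and every other observation is encoded as itself. The transitions are as follows.

- From the root, the model moves to $z\in\mathcal Z_0$, to $\mathsf 1$ and to $\mathsf 0$ with probabilities $wq(z)$, $w_1$ and $w_0$. The environment moves to $x_*$, to $\mathsf 1$ and to $\mathsf 0$ with probabilities $p=wC/M$, $p_1=w_1e^\tau/M$ and $w_0/M$.
- From $\mathcal Z_0$, the model uses $K$. From $x_*$, the environment uses $c$.
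- From $z'\in\mathcal Z_1$, the model moves to $\mathsf 1$ with probability $m(z')=(e^{f(z')}-1)/\alpha$, and otherwise to $\mathsf 0$. The environment moves to $\mathsf 1$ with probability $\tilde m(z')=m(z')e^{\tau-f(z')}$, and to $\mathsf 0$ with the remaining probability $(1-m(z'))e^{-f(z')}$.

The model ends in $\mathsf 1$ with probability $w\,q(Km)+w_1=v$. The environment does so with probability $u=p_1+p\,c(\tilde m)$.

*Its losses.* The triple at $x_*$ is $(b,K,c)$. At the root, the KL divergence between the encoded true transition and the model transition is
$$p\big(\log C+D_{\rm KL}(b\|q)\big)+\tau p_1-\log M=p\,b(\varphi)+\tau p_1-\log M.$$
At $z'\in\mathcal Z_1$ it is $\tau\tilde m(z')-f(z')$, and at the absorbing states it is zero. Let $\Sigma$ be the expected undiscounted sum of $\ell$ along the true trajectory. Since $\ell$ is normalized,
$$\begin{aligned}
\Sigma&\le p\,\ell(b,K,c)+p\,b(\varphi)+\tau p_1-\log M+p\big(\tau c(\tilde m)-c(f)\big)\\
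&=p\big(\ell(b,K,c)-c(f)+b(\varphi)\big)+\tau(u-v)-\psi(\tau).
\end{aligned}\tag{11}$$

*The policy iteration step.* Take two copies of the chain that share the root. The action at the root selects the copy, and actions have no effect elsewhere. In both spaces, the reward is $R$ at state $\mathsf 1$ of the first copy and at state $\mathsf 0$ of the second copy, and zero elsewhere. Let $\pi$ select the first copy and $\pi_+$ the second. Then $L_{\rm r}=0$, and both policies have the same $\Sigma$.

As $\gamma\to1$, the values $V_\pi,V_{\pi_+},U_\mu,U_{\mu_+}$ at the root, divided by $RH$, tend to $v$, $1-v$, $u$ and $1-u$. Since $v<\frac12$, the policy $\pi_+$ is greedy for all $\gamma$ close to $1$. Also $H\,\mathbb E_d[\ell]\le\Sigma$. Dividing the assumed inequality (4) by $RH$ and letting $\gamma\to1$ gives
$$1-2u\ge1-2v-\frac2\tau\big(\psi(\tau)+\Sigma\big),$$
that is, $\Sigma\ge\tau(u-v)-\psi(\tau)$. Together with (11) and $p>0$, this yields $\ell(b,K,c)\ge c(f)-b(\log Ke^f)$. Taking the supremum over $f$ completes the proof. ∎
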